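# Controllability along timelike geodesics on nilpotent Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lorentzian Heisenberg group with timelike centre is globally controllable. We ask how much of this property survives when only geodesics may be used. On the Heisenberg group a causal loop requires six geodesic arcs, and no fixed number of arcs reaches every point. On every simply connected nilpotent group of step at most two, with any left-invariant Lorentzian metric, the future causal geodesics from a point miss a nonempty open set. In step three this restriction disappears. We construct a simply connected three-step nilpotent group with a geodesically complete left-invariant Lorentzian metric in which the future timelike geodesics from a point cover an open dense set.

## 1. Introduction

In general relativity an observer moves along a timelike curve, and a freely falling observer moves along a timelike geodesic. On a complete connected Riemannian manifold every point can be reached along a geodesic. The Lorentzian counterpart of this fact concerns causally related points of a globally hyperbolic manifold, and the geodesic is obtained as a longest curve [2].

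Galyaev and Sachkov [1] studied three left-invariant Lorentzian problems on the Heisenberg group. The first of them is globally controllable: every point is reached from every other along an admissible curve (see also [3]). The Lorentzian distance is then infinite and there are no longest curves. We study to what extent arbitrary admissible curves can be replaced by geodesics in this controllability theorem.

We recall the terminology. All groups are connected, simply connected and nilpotent, and all metrics are left-invariant. For a Lorentzian metric $g$, a nonzero vector $X$ is *timelike* if $g(X,X)<0$ and *causal* if $g(X,X)\le 0$. One of the two cones of causal vectors is chosen as the future. An *extremal arc* is a nonconstant future-directed causal geodesic segment. The timelike and lightlike arcs are the normal and abnormal extremal trajectories of [1]. Let $\mathcal E_N$ be the set of points reached from the identity $\mathrm{Id}$ by at least one and at most $N$ consecutive extremal arcs.

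The closest earlier results concern closed geodesics and closed broken geodesics. The first metric of [1] has no closed causal geodesics [4]. In the Gödel universe a closed lightlike broken geodesic needs eight arcs [5]. Geodesics of two-step groups are described in [6], and a spacetime filled with closed timelike geodesics is given in [7]. Sub-Finsler Carnot groups have no nonconstant normal loops [8], whereas Wheeler [9] has found a simply connected Riemannian nilpotent group with a closed geodesic.

Three problems are considered below.

1. For the first metric of [1] we compute the intersection of $\mathcal E_N$ with the centre, for every $N$ (Theorem 1).
2. For all Lorentzian metrics on groups of step at most two we show that $\mathcal E_1$ is not dense (Theorem 2).
3. Our main result is a geodesically complete Lorentzian metric on a group of step three for which $\mathcal E_1$ contains an open dense set. This remains true if only timelike geodesics longer than any given bound are used (Theorem 3).

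We use the standard Hamiltonian system for a left-invariant Hamiltonian $H$ on $\mathfrak g^*$ [10]:
$$q^{-1}\dot q=dH(h),\qquad \dot h(Y)=h([dH(h),Y]),\quad Y\in\mathfrak g. \tag{1}$$
Suppose that $\mathfrak g=V\oplus\mathfrak z$, where $V$ is a Euclidean space and $\mathfrak z$ is a central subspace. Write points in exponential coordinates as $(x;z)$ and covectors as $h=(U,\lambda)\in V\oplus\mathfrak z^*$. For a symmetric form $B$ on $\mathfrak z^*$, also viewed as a map $\mathfrak z^*\to\mathfrak z$, put
$$2H=|U|^2+B(\lambda,\lambda).\tag{2}$$
Then $\lambda$ and $|U|$ are constant along solutions of (1), so the solutions exist for all time. The equation for $U$ does not involve $B$. The trajectory from $\mathrm{Id}$ is
$$q(t)=q^0(t)\exp(tB\lambda),\qquad (q^0)^{-1}\dot q^0=U.\tag{3}$$
We call $q^0$ a *horizontal extremal* with *multiplier* $\lambda$ and *speed* $|U|$. In a direct product, the horizontal extremals of the factors can be chosen independently.

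## 2. The first problem: the Heisenberg group

### 2.1. Problem statement

Let $G=\mathbb C\times\mathbb R$ with the product $(x;z)(x';z')=(x+x';\,z+z'+\frac12\operatorname{Im}\bar xx')$ and the metric
$$g=|dx|^2-\left(dz-\tfrac12\operatorname{Im}\bar x\,dx\right)^2 .$$
The vector $\partial_z$ is future-directed. We look for the points $(0;z)$ that belong to $\mathcal E_N$.

### 2.2. Extremal trajectories

By [1], or directly by (1), an extremal arc from $\mathrm{Id}$ can be parametrized so that
$$\dot x=ve^{i(\theta_0-t)},\qquad z=t-\tfrac12v^2(t-\sin t),\qquad 0\le v\le1 .$$
It is timelike for $v<1$. Its chord has length $r=|x|=2v|\sin(t/2)|\le2$.

The function $t+\sin t-\pi\sin^2(t/2)$ vanishes at $0$ and $\pi$, and between these points it first increases and then decreases. It is also nonnegative for $t\ge\pi$, since there $t+\sin t\ge\pi$. Hence for $t>0$
$$z>0,\qquad z\ge\tfrac12v^2(t+\sin t)\ge\tfrac{\pi}{8}r^2 .\tag{4}$$

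### 2.3. Attainable set

**Theorem 1.** *If $1\le N\le5$, then $(0;z)\in\mathcal E_N$ if and only if $z>0$. If $N\ge6$, then $(0;z)\in\mathcal E_N$ if and only if*
$$z\ge-N\left(\cot\frac\pi N-\frac\pi2\right).$$

*Proof.* After subdividing arcs we may assume that there are exactly $N\ge5$ of them. Their chords, of lengths $r_k$, form a closed polygon of signed area $S$. We have $z=\sum z_k+S$, where each pair $r_k,z_k$ satisfies (4).

Write the vertices as $\sum_jc_je^{2\pi ijk/N}$. Then
$$S=\frac N2\sum_j|c_j|^2\sin\frac{2\pi j}N,\qquad \sum_k r_k^2=4N\sum_j|c_j|^2\sin^2\frac{\pi j}N .$$
This gives the classical inequality $|S|\le\frac14\cot\frac\pi N\sum r_k^2$. Therefore
$$z\ge\frac14\left(\frac\pi2-\cot\frac\pi N\right)\sum r_k^2 .$$
For $N=5$ the coefficient is positive. So $z>0$ if some $r_k\neq0$, and otherwise $z=\sum z_k>0$. For $N\ge6$ the coefficient is negative, and the stated bound follows from $r_k\le2$.

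Conversely, every $z>0$ is reached along the vertical line. Now take $N$ arcs with $t=\pi$ and a common $v$, whose chords form a regular clockwise polygon. They give
$$z=N\left(\pi-v^2\left(\frac\pi2+\cot\frac\pi N\right)\right).$$
For $N\ge 6$ and $v\in[0,1]$ this covers all the remaining values. ∎

**Corollary 1.** *The least number of extremal arcs in a closed trajectory is six, and the six arcs can be taken timelike. The number of arcs needed to reach $(0;z)$ is asymptotic to $\sqrt{\pi|z|}$ as $z\to-\infty$.*

## 3. The second problem: groups of step two

### 3.1. Problem statement

Let $G$ have step at most two and let $g$ be any Lorentzian metric on it. Put $\mathfrak z=[\mathfrak g,\mathfrak g]$. We ask whether $\mathcal E_1$ can be dense.

### 3.2. Extremal trajectories

Suppose that $\mathfrak z$ contains a timelike vector. Then $V=\mathfrak z^\perp$ is Euclidean. Consider an extremal arc $(x(t);z(t))$, $t\in[0,1]$, from $\mathrm{Id}$ with initial velocity $u+\zeta\in V\oplus\mathfrak z$. The vector $\zeta$ is future causal and $|u|^2+g(\zeta,\zeta)\le0$. By (1),
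$$|\dot x|=|u|,\qquad\langle\dot x-u,Y\rangle=g(\zeta,[x,Y])\quad (Y\in V),\qquad\dot z=\zeta+\tfrac12[x,\dot x].$$
Since $|x(1)|\le|u|$, we obtain
$$g(\zeta,z(1))=g(\zeta,\zeta)+\tfrac12\left(|u|^2-\langle u,x(1)\rangle\right)\le0 .\tag{5}$$
The equality here is a Lorentzian form of the dilation identity used in [8].

### 3.3. Attainable set

**Theorem 2.** *For every left-invariant Lorentzian metric on a simply connected nilpotent group of step at most two, $\mathcal E_1$ misses a nonempty open set.*

*Proof.* If $\mathfrak z$ contains a timelike vector, then (5) excludes all points $(x;z)$ with $z$ past timelike.

Otherwise, by convex separation, some nonzero covector vanishes on $\mathfrak z$ and is nonnegative on the future cone. It defines a homomorphism $G\to\mathbb R$ that does not decrease along extremal arcs. The set where this homomorphism is negative is missed. ∎

## 4. The third problem: a group of step three

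### 4.1. Problem statement

The group will be a direct product of a three-step group $G_0$ and several two-step groups. The metric couples the factors only through their centres. In $G_0$ the geodesic makes many turns near a circle, which we choose according to the target. These turns, together with large slow circles in the other factors, cancel the linear growth of the central coordinates. The remaining error is corrected by choosing the numbers of turns in Heisenberg factors.

**The model algebra.** Let $\mathfrak m=\mathbb C^3\oplus\mathbb R^2$, with $\mathbb R^2$ central. For $X=(a,b,c)$ and $X'=(a',b',c')$ put
$$[X,X']=\Bigl(0,\,0,\,8(\bar ab'-\bar a'b);\ \ 8\operatorname{Im}\bar aa',\ \ 10\operatorname{Im}\bar bb'+\operatorname{Im}(\bar ac'-\bar a'c)\Bigr).\tag{6}$$
The Jacobi identity holds because the cyclic sum of $\bar a''(\bar ab'-\bar a'b)$ vanishes. Thus $\mathfrak m$ is a real nilpotent Lie algebra of step three. Let $M$ be its group.

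**Polynomial algebras.** Let $\mathcal P_{p,q}$ be the space of polynomials on $\mathbb C^5$ that are homogeneous of degree $p$ in $y$ and of degree $q$ in $\bar y$. Let $\mathcal R_p\subset\mathcal P_{p,p}$ consist of the real-valued ones. For a unit vector $\xi$ put
$$k_\xi(y)=\sum_j y_j\bar\xi_j,\qquad P_\xi=|k_\xi|^2,\qquad I(y)=|y|^2 .$$
We give $\mathcal P_{p,q}$ the Hermitian product of symmetric tensors, for which the product of $f$ with $k_\xi^p\bar k_\xi^q$ equals $f(\xi)$. Its real part is denoted by $\langle\cdot,\cdot\rangle$ and identifies each space with its dual. In particular, $P_\xi^p\in\mathcal R_p$ represents evaluation at $\xi$.

Applying (6) pointwise makes
$$\mathfrak g_0=V_0\oplus\mathcal R_1\oplus\mathcal R_2,\qquad V_0=\mathcal P_{1,0}\oplus\mathcal P_{2,0}\oplus\mathcal P_{2,1},$$
a Lie algebra of step three. Let also $\mathfrak g_1=\mathcal P_{1,0}\oplus\mathcal R_1$ be the two-step algebra with $[x,x']=\operatorname{Im}\bar xx'$. Denote their groups by $G_0$ and $G_1$. Their central summands form the Euclidean space
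$$\mathfrak z'=\mathcal R_1\oplus\mathcal R_2\oplus\mathcal R_1 .$$
It contains the vectors
$$\sigma_\xi=(P_\xi,P_\xi^2,P_\xi),\qquad n_\xi=(0,0,P_\xi),\qquad\langle\sigma_\xi,n_\xi\rangle=1 .$$

**The Heisenberg factors.** For each $\xi$ there is a basis $f_1,\dots,f_D$ of $\mathfrak z'$ such that
$$\langle f_i,\sigma_\xi\rangle>0,\qquad n_\xi=\sum c_if_i,\quad c_i>0 .\tag{7}$$
Indeed, add to $n_\xi$ the vertices of a simplex in $\sigma_\xi^\perp$ with barycentre $0$. Condition (7) is open in $\xi$. By compactness, there is a finite set $F\subset\mathfrak z'$ that contains such a basis for every $\xi$.

Let $\mathcal A=F\times\{1,\sqrt2\}$, and put $f_\alpha=sf$ for $\alpha=(f,s)$. For each $\alpha\in\mathcal A$ take a copy $G_\alpha$ of the Heisenberg group $\mathbb C\times\mathbb R$. Define
$$G=G_0\times G_1\times\prod_{\alpha\in\mathcal A}G_\alpha,\qquad\mathfrak z=\mathfrak z'\oplus\mathbb R^{\mathcal A},\qquad V=V_0\oplus\mathcal P_{1,0}\oplus\mathbb C^{\mathcal A}.$$

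**The metric.** For $\sigma=(\lambda_1,\lambda_2,\lambda_3)\in\mathfrak z'$ and $\lambda=(\sigma,\kappa)\in\mathfrak z^*$ put
$$B'(\sigma,\sigma)=-4|\lambda_1|^2+\tfrac12|\lambda_2|^2+5|\lambda_3|^2+21|\lambda_3-\lambda_1|^2-5\langle I,\lambda_3\rangle^2,$$
$$B(\lambda,\lambda)=B'(\sigma,\sigma)-2\sum_\alpha\kappa_\alpha\langle f_\alpha,\sigma\rangle+C\sum_\alpha\kappa_\alpha^2 .\tag{8}$$
The form $B'+5\langle I,\lambda_3\rangle^2$ is positive definite, because $17\cdot26>21^2$. Fix $C$ so large that $B+5\langle I,\lambda_3\rangle^2$ is positive definite as well. Since $\langle I,P_\xi\rangle=1$, we have
$$B'\sigma_\xi=\bigl(-4P_\xi,\ \tfrac12P_\xi^2,\ -5(I-P_\xi)\bigr),\qquad B'(\sigma_\xi,\sigma_\xi)=-\tfrac72 .\tag{9}$$
So $B$ is positive definite on a hyperplane and takes a negative value. Hence (2) is the Hamiltonian of a geodesically complete Lorentzian metric on $G$. The function $\langle I,\lambda_3\rangle$ does not vanish on timelike covectors. We declare the geodesics on which it is positive to be future-directed.

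### 4.2. Extremal trajectories on the model group

Consider horizontal extremals of $M$ with multiplier $(1,1)$. For $U=(u,v,w)\in\mathbb C^3$ and exponential coordinates $(a,b,c)$, system (1) reads
$$\dot u=8iu+iw-8\bar wv,\qquad\dot v=10iv+8uw,\qquad\dot w=iu,\tag{10}$$
$$\dot a=u,\qquad\dot b=v,\qquad\dot c=w+4(\bar av-\bar ub).$$
Differentiation shows that
$$w-ia,\qquad v-10ib+4iw^2,\qquad u-8ia-ic+8\bar wb+4i\bar ab\tag{11}$$
are first integrals. Solving successively, we see that $a,b,c$ are polynomial functions of $U$, the quantities (11), and their conjugates.

**A periodic solution.** The maps $R_t(a,b,c;z)=(e^{it}a,e^{2it}b,e^{it}c;z)$ are automorphisms of $\mathfrak m$ and symmetries of (10). System (10) has the solution
$$U_*(t)=R_t(1,i,1),\qquad |U_*|^2=3 .$$
The corresponding horizontal extremal is
$$q_*(t)=\exp(-X)\exp(R_tX)\exp(tZ_*),\qquad X=(-i,\tfrac12,5i),\qquad Z_*=(4,-\tfrac12).\tag{12}$$
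To check this, put $X'=\frac d{dt}R_tX|_{t=0}=(1,i,-5)$. By (6),
$$[X,X']=(0,0,-12;\,8,-5),\qquad[X,[X,X']]=(0,0,0;\,0,-12).$$
Therefore
$$q_*^{-1}\dot q_*=R_t\left(X'-\tfrac12[X,X']+\tfrac16[X,[X,X']]\right)+Z_*=U_*(t).$$
Thus $q_*$ is $2\pi$-periodic modulo the centre, and its central coordinates have mean velocity $Z_*$.

**Linearization.** Substitute $U=R_t\bigl(1+\delta_1,\ i(1+\delta_2),\ 1+\delta_3\bigr)$ into (10), and write $(\delta_1,\delta_2,\delta_3)=r+ij$ with $r,j\in\mathbb R^3$. The linearized system is $dj/dt=M_1r$, $dr/dt=-M_2j$, where
$$M_1=\begin{pmatrix}7&-8&-7\\-8&8&-8\\1&0&-1\end{pmatrix},\quad M_2=\begin{pmatrix}7&-8&9\\-8&8&-8\\1&0&-1\end{pmatrix},\quad M_2M_1=\begin{pmatrix}122&-120&6\\-128&128&0\\6&-8&-6\end{pmatrix}.$$
Its characteristic polynomial is $s^2(s^4+244s^2-1280)$. The two zero roots correspond to the symmetry $R_t$ and the integral $E=|U|^2$. The other roots are $\pm\beta$ and $\pm i\omega$, with $\beta,\omega>0$.

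Consequently, near the circle $U_*(\mathbb R)$ there are coordinates
$$\theta=\arg u,\qquad E,\qquad \zeta=(\zeta_+,\zeta_-,\zeta_0)\in\mathbb R\times\mathbb R\times\mathbb C,$$
where $\zeta$ is invariant under $R_t$ and vanishes on the circle. In these coordinates (10) becomes $\dot E=0$ and
$$\dot\theta=1+O(|\zeta|+|E-3|),\qquad\dot\zeta=(\beta\zeta_+,-\beta\zeta_-,i\omega\zeta_0)+Q(\zeta)+O(|\zeta|^3+|E-3|),\tag{13}$$
with $Q$ quadratic.

### 4.3. Extremal trajectories on the three-step factor

The proof of the next lemma combines three classical tools: Ważewski's shooting argument [11], a quadratic normal form, and averaging [12].

**Lemma.** *Let $Y\in V_0$, and let $\xi$ be a unit vector with $Y(\xi)=0$. There are a sequence of times $t\to\infty$ and horizontal extremals $[0,t]\to G_0$ from $\mathrm{Id}$ with multiplier $(P_\xi,P_\xi^2)$, squared speed $3+o(1)$, and endpoint*
$$\Bigl(Y+o(1);\ \ t\,\bigl(4P_\xi,-\tfrac12P_\xi^2\bigr)+o(t)\Bigr).$$

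*Proof.* **Splitting the equations.** Evaluation at $\xi$ is a homomorphism $\mathrm{ev}:\mathfrak g_0\to\mathfrak m$. With $k=k_\xi$, it has the right inverse
$$\iota(a,b,c;z_1,z_2)=(ak,\,bk^2,\,ck^2\bar k;\ z_1P_\xi,\,z_2P_\xi^2),$$
which is also a homomorphism and is isometric on $\mathbb C^3$. There is an orthogonal decomposition
$$V_0=\iota(\mathbb C^3)\oplus\mathfrak n,\qquad \mathfrak n=\{W\in V_0: W(\xi)=0\}.$$
Identify $V_0$ with the two-step algebra $\mathfrak g_0/(\mathcal R_1\oplus\mathcal R_2)$. Then $\mathfrak n$ is an ideal, and $Y\in\mathfrak n$.

Let $q$ be a horizontal extremal with the stated multiplier. Write its velocity as $\iota U+\mu$ with $\mu\in\mathfrak n$. Its covector is the sum of $\langle\mu,\cdot\rangle$ and the pullback under $\mathrm{ev}$ of $(U;1,1)\in\mathfrak m^*$. Testing (1) on $\iota(\mathbb C^3)$ shows that $U$ satisfies (10) up to the additional term $\langle\mu,[\mu,\iota(\cdot)]\rangle=O(|\mu|^2)$. Testing it on $\mathfrak n$ gives
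$$\langle\dot\mu,W\rangle=\langle\mu,[\iota U+\mu,W]\rangle,\qquad W\in\mathfrak n.$$

Put $q_1=\mathrm{ev}(q)$ and $q=\eta\,\iota(q_1)$. Then
$$q_1^{-1}\dot q_1=U,\qquad\eta^{-1}\dot\eta=\operatorname{Ad}_{\iota q_1}\mu .\tag{14}$$
Let $\bar\eta\in\exp\mathfrak n$ be the class of $\eta$ modulo $\mathcal R_1\oplus\mathcal R_2$. Let $T(t)$ be the operator induced by $\operatorname{Ad}_{\iota q_1(t)}$ on $\mathfrak n$, and put $S=TT^{\mathsf T}$. For a small $\varepsilon>0$ write $\mu=\varepsilon T^{\mathsf T}p$. Since $\dot T=T\operatorname{ad}_{\iota U}$, we obtain
$$\bar\eta^{-1}\dot{\bar\eta}=\varepsilon Sp,\qquad\langle\dot p,W\rangle=\varepsilon\langle p,[Sp,W]\rangle,\quad W\in\mathfrak n.\tag{15}$$

The operator $S$ is positive definite and depends only on the coordinates $(a,b,c)$ of $q_1$. Let $\bar S$ be its mean over one period of $q_*$. With $\bar S$ in place of $S$ and with time $\tau=\varepsilon t$, system (15) is the geodesic system of a left-invariant Riemannian metric on $\exp\mathfrak n$. By the Hopf–Rinow theorem, there is $p_0$ whose geodesic reaches $\exp Y$ at $\tau=1$.

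From now on $p(0)=p_0$, $|U(0)|^2=3$ and $0\le t<2/\varepsilon$. All estimates are uniform on this interval as $\varepsilon\to0$.

**A priori bounds.** Choose $R$ such that $|(a,b,c)|<R$ whenever $|U|\le2$ and the quantities (11) differ by at most $1$ from their initial values.

As long as $|(a,b,c)|\le R$, the operator $S$ is bounded. The component of $p$ in $\mathcal P_{2,1}$ is constant, and only this component pairs with the bracket in (15). Hence $p$ satisfies a linear equation with coefficients $O(\varepsilon)$ and stays bounded. Since $|U|^2+|\mu|^2$ is constant,
$$\mu=O(\varepsilon),\qquad E=3+O(\varepsilon^2).\tag{16}$$
The quantities (11) then have derivatives $O(\varepsilon^2)$, so they change by $O(\varepsilon)$. For small $\varepsilon$ the value $R$ is therefore never reached, and these estimates hold on the whole interval.

**Staying near the circle.** Put $\delta=\varepsilon^{2/3}$. Consider the initial conditions
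$$\theta=0,\qquad E=3,\qquad \zeta=(s,0,0),\quad |s|\le\delta .$$
In the box $|\zeta_+|,|\zeta_-|,|\zeta_0|\le\delta$, formulas (13) and (16) give
$$\dot\zeta=(\beta\zeta_+,-\beta\zeta_-,i\omega\zeta_0)+Q(\zeta)+O(\varepsilon^2).$$
The number $i\omega$ is not a sum of two, possibly equal, numbers among $\pm\beta,\pm i\omega$. Hence there is a complex-valued quadratic form $\chi$ such that
$$\frac d{dt}\bigl(\zeta_0+\chi(\zeta)\bigr)=i\omega\bigl(\zeta_0+\chi(\zeta)\bigr)+O(\varepsilon^2).$$
So $|\zeta_0|=O(\delta^2+\varepsilon)=o(\delta)$ while the solution remains in the box.

Moreover, $\dot\zeta_\pm=\pm\beta\zeta_\pm+O(\delta^2)$. The motion is therefore strictly inward on the faces $|\zeta_-|=\delta$ and strictly outward on the faces $|\zeta_+|=\delta$. The values of $s$ for which the solution leaves before time $2/\varepsilon$ through $\zeta_+=\delta$, and those for which it leaves through $\zeta_+=-\delta$, form two disjoint relatively open subsets of $[-\delta,\delta]$. They contain $\delta$ and $-\delta$ respectively. By connectedness, some solution stays in the box. We fix such a solution.

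**Averaging.** Along this solution $\dot\theta=1+o(1)$ and $U(t)=U_*(\theta(t))+o(1)$. By (11), the coordinates $(a,b,c)$ of $q_1(t)$ differ by $o(1)$ from those of $q_*(\theta(t))$. It follows that
$$\varepsilon\int_0^{\tau/\varepsilon}S\,dt\to\tau\bar S,\qquad 0\le\tau<2 .$$
As functions of $\tau$, the solutions of (15) are uniformly Lipschitz, and the right-hand sides are linear in $S$. Thus each of their limit points solves the averaged system. By uniqueness they converge to the Riemannian geodesic chosen above.

Choose $t=1/\varepsilon+O(1)$ with $\theta(t)\in2\pi\mathbb Z$. Then $\bar\eta(t)\to\exp Y$, and $\eta(t)$ is bounded by (14) and (16). The coordinates $(a,b,c)$ of $q_1(t)$ tend to zero. The derivative of the central coordinates of $q_1$ is a continuous function of $(a,b,c,U)$. So the same averaging and (12) show that these coordinates equal $tZ_*+o(t)$. The formula $q=\eta\,\iota(q_1)$ now gives the stated endpoint, and (16) gives the speed. ∎

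### 4.4. Extremal trajectories on the two-step factors

On the Heisenberg group, a circular arc
$$x(s)=\rho\,(e^{i\varphi s/t}-1),\qquad0\le s\le t,$$
is the projection of a horizontal extremal with multiplier $\varphi/t$. Its speed is $|\rho\varphi|/t$, and its final central coordinate is the area
$$A=\tfrac12|\rho|^2(\varphi-\sin\varphi).$$
We need two families of such arcs ending at a given point $x\in\mathbb C$.

*Arcs with $m$ turns.* For an integer $m\ge1$ and a radius $|\rho|=R>|x|$, take
$$\varphi=2\pi m+2\arcsin\frac{|x|}{2R}\tag{17}$$
and choose $\arg\rho$ so that the endpoint is $x$.

*Short arcs.* If $x\ne0$, there is an arc ending at $x$ for each $\varphi\in(-2\pi,2\pi)$, with a segment at $\varphi=0$. Its area and squared length are
$$A=|x|^2\,\frac{\varphi-\sin\varphi}{8\sin^2(\varphi/2)},\qquad \frac{|x|^2\varphi^2}{4\sin^2(\varphi/2)}=O(1+|A|).$$
The area is continuous in $\varphi$ and tends to $\pm\infty$ as $\varphi\to\pm2\pi$.

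On $G_1$, fix an orthonormal basis $\xi_1,\dots,\xi_5$ of $\mathbb C^5$ and write $x=\sum x_jk_{\xi_j}$. For the multiplier $\sum(\varphi_j/t)P_{\xi_j}$, system (1) splits into the equations $\ddot x_j=i(\varphi_j/t)\dot x_j$. Thus each $x_j$ moves along an arc as above. The central coordinate is $\frac12\int\operatorname{Im}\bar x\dot x\,ds\in\mathcal R_1$.

### 4.5. Attainable set

**Theorem 3.** *Let $G$ be the simply connected three-step nilpotent group of Section 4.1, with the geodesically complete left-invariant Lorentzian metric given by (2) and (8). For every $\ell>0$, the endpoints of the future-directed timelike geodesics from $\mathrm{Id}$ of length greater than $\ell$ contain an open dense subset of $G$.*

*Proof.* We first prove density. Take a target with coordinates
$$Y=(a,b,c)\in V_0,\qquad x\in\mathcal P_{1,0},\qquad x_\alpha\in\mathbb C,\qquad z'\in\mathfrak z',\qquad z_\alpha\in\mathbb R .$$
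We may assume that all $x_\alpha\ne0$.

We shall choose horizontal extremals in all factors on a common interval $[0,t]$, with total multiplier $(\sigma,\kappa)$ and $\kappa_\alpha=\varphi_\alpha/t$. Let $z^0\in\mathfrak z'$ and $A_\alpha\in\mathbb R$ be their final central coordinates. By (3) and (8), the central coordinates of the endpoint of the geodesic are
$$z^0+tB'\sigma-\sum_\alpha\varphi_\alpha f_\alpha\quad\text{in }\mathfrak z',\tag{18}$$
$$A_\alpha+C\varphi_\alpha-t\langle f_\alpha,\sigma\rangle\quad\text{in }G_\alpha .\tag{19}$$

**Step 1: the vector $\xi$.** Under $y\mapsto e^{i\theta}y$ the polynomials $a,b,c,x$ have weights $1,2,1,1$. Together they define a continuous section of $\mathcal O(1)^{\oplus3}\oplus\mathcal O(2)$ over $\mathbb{CP}^4$. The top Chern number of this bundle is $2$, so the section has a zero. Fix a unit vector $\xi$ with $Y(\xi)=0$ and $x(\xi)=0$.

Complete $\xi_1=\xi$ to an orthonormal basis $\xi_1,\dots,\xi_5$. Choose a basis $f_1,\dots,f_D\in F$ satisfying (7). We call the indices $(f_i,1)$ and $(f_i,\sqrt2)$ *active*.

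**Step 2: the factor $G_0$.** Take the times $t\to\infty$ and the extremals given by the Lemma. They are not changed in the later steps. All limits below are taken along this sequence.

**Step 3: the factor $G_1$.** For $j=2,\dots,5$, let $x_j(s)$ be the arc with $j$ turns and squared radius $|\rho_j|^2=5t/(\pi j)$ that ends at $x(\xi_j)$. For the moment put $x_1(s)\equiv0$, and set $\varphi_1=2\pi\lceil t/2\pi\rceil$. The horizontal endpoint is $x$. The multiplier $\sigma$ is now fixed, and
$$\sigma=\sigma_\xi+O(1/t).$$
For $j,l\ge2$ we have $\varphi_j\to2\pi j$, and hence
$$\int_0^t\bar x_j\dot x_l\,ds=\bar\rho_j\rho_l\bigl(2\pi ij\,\delta_{jl}+o(1)\bigr).$$
The central coordinate in $G_1$ is therefore
$$5t\sum_{j\ge2}P_{\xi_j}+o(t)=5t(I-P_\xi)+o(t).$$
The speed in $G_1$ tends to zero. Together with the Lemma and (9), this gives
$$z^0+tB'\sigma=o(t).\tag{20}$$

**Step 4: the inactive factors.** For each inactive $\alpha$, the intermediate value theorem gives a short arc ending at $x_\alpha$ for which (19) equals $z_\alpha$. Here $|\varphi_\alpha|<2\pi$ and $A_\alpha=O(t)$, so the speed tends to zero. By (20), the remaining error satisfies
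$$\Delta:=z'-z^0-tB'\sigma+\sum_{\alpha\ \text{inactive}}\varphi_\alpha f_\alpha=o(t).$$
Write $\Delta=\sum\Delta_if_i$.

**Step 5: a small circle in $G_1$.** Put $\Omega=\sqrt{t(1+|\Delta|)}$. Then
$$\Omega\to\infty,\qquad\Omega=o(t),\qquad|\Delta|=o(\Omega).$$
Replace $x_1\equiv0$ by $x_1(s)=\rho(e^{i\varphi_1s/t}-1)$, where $\rho^2\varphi_1/2=\Omega$. Then $\rho\to0$. The multiplier and the horizontal endpoint do not change, and the speed in $G_1$ still tends to zero.

Since $x_1$ vanishes at both ends, integration by parts shows that the central coordinate in $G_1$ changes by
$$\Omega P_\xi+\sum_{j\ge2}\operatorname{Im}\left(\bar k_\xi k_{\xi_j}\int_0^t\bar x_1\dot x_j\,ds\right).$$
Each integral tends to zero. Indeed, the constant part of $x_1$ contributes $-\rho\,x(\xi_j)$. The oscillating part contributes $O(\rho\,t^{-1/2})$, because $|\dot x_j|=O(t^{-1/2})$ and $(\varphi_1-\varphi_j)/t\to1$. Thus $z^0$ changes by $\Omega n_\xi+o(1)$.

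**Step 6: the active factors.** By (7),
$$\Omega n_\xi-\Delta=\sum r_if_i,\qquad r_i=\Omega c_i-\Delta_i\to+\infty,\qquad r_i=o(t).$$
The positive multiples of $\sqrt2$ are dense modulo $1$. Therefore the gaps in the set $\{m+\sqrt2m':m,m'\in\mathbb Z_{\ge1}\}$ tend to zero at infinity. Choose positive integers $m_i,m_i'$ such that
$$2\pi(m_i+\sqrt2m_i')=r_i+o(1).\tag{21}$$
They are $o(t)$. In the factors $(f_i,1)$ and $(f_i,\sqrt2)$ we use arcs with $m_i$ and $m_i'$ turns respectively, ending at the prescribed points $x_\alpha$.

Consider one such factor, with $m$ turns. Choose the radius $R$ so that (19) equals $z_\alpha$, that is,
$$\tfrac12R^2(\varphi_\alpha-\sin\varphi_\alpha)+C\varphi_\alpha=z_\alpha+t\langle f_\alpha,\sigma\rangle .$$
By (7), the right-hand side is asymptotic to a positive multiple of $t$. The left-hand side is continuous in $R$, is $O(m)=o(t)$ for bounded $R$, and tends to infinity with $R$. So a solution exists for large $t$, and it satisfies $R\to\infty$. Formula (17) then gives $\varphi_\alpha=2\pi m+o(1)$. Moreover $R^2\varphi_\alpha=O(t)$, so the squared speed is $R^2\varphi_\alpha^2/t^2=O(m/t)\to0$.

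By (21),
$$\sum_{\alpha\ \text{active}}\varphi_\alpha f_\alpha=\Omega n_\xi-\Delta+o(1).$$
Hence (18) tends to $z'$. The coordinate in $V_0$ tends to $Y$, and all other coordinates are exactly those of the target. So the endpoints of our geodesics converge to the target.

**Step 7: causal character.** The squared speed in $G_0$ tends to $3$, and the speeds in the other factors tend to $0$. The multiplier tends to $(\sigma_\xi,0)$. By (9),
$$2H\to3-\tfrac72=-\tfrac12,\qquad\langle I,\lambda_3\rangle\to1 .$$
For large $t$ the geodesics are thus timelike and future-directed, and their lengths $t\sqrt{-2H}$ tend to infinity. This proves density.

**Step 8: openness.** The time-one exponential map $\operatorname{Exp}:\mathfrak g^*\to G$ of the metric is real-analytic and is a local diffeomorphism at $0$. Its regular points are therefore dense. Let $O_\ell$ be the open set of future timelike covectors with $2H<-\ell^2$. The image of the regular points in $O_\ell$ is open and is dense in $\operatorname{Exp}(O_\ell)$. We have shown that $\operatorname{Exp}(O_\ell)$ is dense in $G$. ∎

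**Corollary 2.** *In the group of Theorem 3, every ordered pair of points is joined by a future-directed timelike curve consisting of two geodesic arcs. For a residual set of pairs, each point of the pair is joined to the other by future-directed timelike geodesics of arbitrarily large length.*

*Proof.* Let $W_\ell$ be the open dense set given by Theorem 3. For every $q$, the sets $W_1$ and $qW_1^{-1}$ intersect, so $q\in W_1W_1$. The set $\bigcap_{\ell\in\mathbb N}(W_\ell\cap W_\ell^{-1})$ is residual. Both claims follow by left invariance. ∎

**Corollary 3.** *A simply connected nilpotent Lie group of step $s$ with a left-invariant Lorentzian metric for which $\mathcal E_1$ is dense exists if and only if $s\ge3$.*

*Proof.* Necessity is Theorem 2. For sufficiency, take the metric product of $G$ with a Riemannian nilpotent group $K$ of step $s$. Every point of $K$ is the endpoint of a geodesic on $[0,1]$ from the identity. Pairing it with a longer timelike geodesic of $G$ on $[0,1]$ gives a timelike geodesic of the product. Now apply Theorem 3. ∎

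## 5. Conclusion

On the Heisenberg group, the global controllability theorem of [1] cannot be realized with a bounded number of extremal arcs. In step at most two, single extremal arcs never reach a dense set. In every step from three on, there are complete metrics for which single timelike geodesics reach a dense set, and in the example of Theorem 3 this set contains an open dense subset.

We have not proved that a single geodesic reaches every point of this example, or that the exceptional set has measure zero. The dimension of the example is large, and the least possible dimension remains undetermined.
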